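# Sharp Bounds for Generating Random Variates with a Decreasing Hazard Rate

Claude

*Autonomous unpublished manuscript*

We study the expected number of iterations of dynamic thinning, which generates a random variate $X$ with a bounded decreasing hazard rate $h$. Its supremum over all such distributions with logarithmic moment $E(\log_+(h(0)X))\le\Lambda$ is shown to be

$$\frac{\Lambda}{\log\Lambda-\log\log\Lambda+\log\log\log\Lambda-1+o(1)},\qquad \Lambda\to\infty .$$

The same expression is a lower bound on the worst-case expected number of evaluations of $h$ for every algorithm that has access only to values of $h$ and is exact for all bounded decreasing hazard rates. On each individual distribution, dynamic thinning is within a factor of two of every such algorithm. We also give an explicit series that determines its expected time up to universal constants, and hence a necessary and sufficient condition for that time to be finite.

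## 1. INTRODUCTION

We are concerned with the number of values of a decreasing hazard rate (DHR) that must be computed in order to produce one random variate. Let $\mathcal H$ be the class of nonincreasing, right-continuous functions $h:[0,\infty)\to(0,\infty)$ with infinite integral. In particular, $h(0)<\infty$. The cumulative hazard rate, distribution function and density belonging to $h\in\mathcal H$ are

$$H(x)=\int_0^x h(y)\,dy,\qquad F(x)=1-e^{-H(x)},\qquad f(x)=h(x)e^{-H(x)}.$$

If $X$ has density $f$, then $H(X)$ is standard exponential. We write

$$\mu=E(h(0)X),\qquad \lambda=E(\log_+(h(0)X)),$$

and call $\lambda$ the logarithmic moment.

### 1.1. Dynamic Thinning

Devroye [2] analyzed the following version of the thinning method of Lewis and Shedler [6]. (Thinning with an updated dominating rate also appears in Ogata [7].) Let $E_1,E_2,\ldots$ be standard exponential and $U_1,U_2,\ldots$ uniform $[0,1]$ random variables, all independent. Put

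$$Y_0=0,\qquad Y_i=Y_{i-1}+\frac{E_i}{h(Y_{i-1})},\qquad N=\min\{i\ge1: U_ih(Y_{i-1})\le h(Y_i)\}.$$

Then $N<\infty$ almost surely, and $X=Y_N$ has hazard rate $h$. We regard $Y_i$ as defined for $i>N$ too.

For lower bounds we need a class of competitors. A *generator* is a randomized algorithm that is given $h(0)$ and may ask for the values of $h$ at adaptively chosen points, called *queries*. For every $h\in\mathcal H$, it must halt almost surely and return a variate with hazard rate $h$. Its cost is the number $Q$ of queries, and all other (measurable) operations are free. A generator may be tuned to one particular $h$, provided that it remains exact on $\mathcal H$. It has no access to $H$ or $F$. Dynamic thinning is a generator with $Q=N$.

### 1.2. Earlier Work

The main inequality of Devroye [2, Theorem 5] (see also [3, Chapter VI]) is

$$E(N)\le\inf_{p>2}\left(4p+2+\frac{2\lambda}{\log(p-1)}\right),\tag{1}$$

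whose right side is asymptotic to $2\lambda/\log\lambda$. In a closing remark he shows that, with $Z=\log_+(h(0)X)$ and a universal constant $A$,

$$E(N)\le A+E\left(\frac{Z}{\log(1+Z)}\left(1+6\,\frac{\log(1+\log(1+Z))}{\log(1+Z)}\right)\right).\tag{2}$$

In terms of $\lambda$, this gives $E(N)\le\lambda/(\log\lambda-(6+o(1))\log\log\lambda)$. His exact formula for the Pareto family gives $E(N)=\lambda/(\log\lambda+O(1))$ there. These are the best estimates known to us. They identify the leading term for dynamic thinning, but say nothing about other generators.

Lower bounds for sampling are available in other models. Chewi et al. [1] treat rejection sampling under shape constraints, and Goc and Flamich [4] treat samplers that select from a stream of proposals. Zhang [8] proves that cached rejection is optimal on every instance when finitely many weights range independently over known intervals. Our Lemma 4 rests on the familiar principle, also used in [8, Lemma 1], that an algorithm cannot notice a change made where it does not look.

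### 1.3. Results

Define

$$\psi(\Lambda)=\log\Lambda-\log\log\Lambda+\log\log\log\Lambda-1 .$$

Our main result (Theorems 2 and 3) is that, as $\Lambda\to\infty$, both

$$\sup_{h\in\mathcal H:\ \lambda\le\Lambda}E(N)\qquad\text{and}\qquad \inf_{\text{generators}}\ \sup_{h\in\mathcal H:\ \lambda\le\Lambda}E(Q)$$

are equal to $\Lambda/(\psi(\Lambda)+o(1))$. In particular, the Pareto family is not the worst case.

Theorem 1 is an explicit inequality that improves (1) for every finite $\lambda$. Theorem 4 states that $E(N)\le 2E(Q)-1$ for every generator and every $h\in\mathcal H$. Theorem 5 replaces the sufficient condition for $E(N)<\infty$ contained in (2) by a necessary and sufficient one.

## 2. UPPER BOUNDS FOR DYNAMIC THINNING

We will use the notation

$$\ell(x)=\log\frac{h(0)}{h(x)},\qquad \eta=E(\ell(X)),$$

and the elementary inequality

$$z+Ae^{-z}\ge 1+\log A,\qquad z\in\mathbb R,\ A>0.\tag{3}$$

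### 2.1. An Entropy Inequality

**THEOREM 1:** For every $h\in\mathcal H$,

$$E(N)\log E(N)\le\eta\le\min\big(\lambda+\log(1+\lambda),\ \log\mu\big).$$

**PROOF:** For the first inequality we may assume $\eta<\infty$. Let $r_i=h(Y_i)/h(Y_{i-1})$. Then

$$\sum_{i=1}^N\log(1/r_i)=\ell(X),\qquad E\Big(\sum_{i=1}^N r_i\Big)=\sum_{i\ge1}P(N=i)=1.$$

By (3), $\log(1/r_i)+\beta r_i\ge1+\log\beta$. Hence, for $\beta\ge 1$,

$$(1+\log\beta)E(N)\le\eta+\beta .$$

The choice $\beta=1$ shows that $E(N)$ is finite, and the choice $\beta=E(N)$ gives the first inequality.

All quantities in the theorem are scale invariant, so let $h(0)=1$. The differential entropy of $X$ is then $E(\ell(X)+H(X))=\eta+1$. By Gibbs' inequality, it is at most $E(-\log q(X))$ for any density $q$. If $\lambda<\infty$, take

$$q(x)=(1+\lambda)^{-1}\max(1,x)^{-1-1/\lambda}$$

to get $\eta+1\le\log(1+\lambda)+\lambda+1$. (Here $\lambda>0$ because $X$ is unbounded.) If $\mu<\infty$, take $q(x)=e^{-x/\mu}/\mu$ to get $\eta+1\le\log\mu+1$. ∎

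**REMARK:** Theorem 1 gives $E(N)\log E(N)\le2\lambda$. Thus $E(N)\le\max(p-1,\,2\lambda/\log(p-1))$ for every $p>2$, which is already smaller than (1). The bound $E(N)\log E(N)\le\log\mu$ is an equality for the exponential distribution.

### 2.2. A Sharp Logarithmic Moment Inequality

**THEOREM 2:** There are universal constants $C$ and $\Lambda_0$ such that, for all $\Lambda\ge\Lambda_0$ and all $h\in\mathcal H$ with $\lambda\le\Lambda$,

$$E(N)\le\frac{\Lambda}{\psi(\Lambda)-C\,\dfrac{\log\log\log\Lambda}{\log\log\Lambda}} .$$

Fix $\beta>1$, and define

$$\Phi(x)=\ell(x)+\beta H(x),\qquad \tau_c(x)=x+\frac{c}{h(x)}\quad(c\ge0).$$

The function $\Phi$ is nondecreasing, with $\Phi(0)=0$ and $E(\Phi(X))=\eta+\beta$. The step $\tau_c(x)$ is nondecreasing in both $c$ and $x$, and $Y_i=\tau_{E_i}(Y_{i-1})$. If $y=\tau_c(x)$ with $c>0$, then $H(y)-H(x)\ge c\,h(y)/h(x)$. So (3) gives

$$\Phi(\tau_c(x))-\Phi(x)\ge1+\log(\beta c).\tag{4}$$

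We denote the gain in $\Phi$ over $m$ steps by

$$G_x(c_1,\ldots,c_m)=\Phi(\tau_{c_m}\circ\cdots\circ\tau_{c_1}(x))-\Phi(x).$$

It is nonnegative and nondecreasing in each $c_i$.

By (4), the expected gain per step is at least $\log\beta+O(1)$. We need an additional $\log\log\log\beta$, and obtain it from three lemmas. Lemma 2 shows that a total amount $M$, suitably distributed over the steps, brings the average gain up to $\log(\beta M)$. Lemma 3 shows that the exponential variables supply such an amount with high probability when $M$ is slightly below $\log\log\beta$. The exact constant comes from Lemma 1, where it arises as in the Pólya–Knopp inequality for geometric means (see [5]).

**LEMMA 1:** Let $g:[0,M]\to(0,\infty)$ be nondecreasing, let $V$ be uniform on $[0,M]$, and put

$$\chi(u)=\sup_{0\le v\le M}(u-v)_+\,g(v),\qquad 0\le u\le M.$$

Then $\chi$ is increasing, convex and Lipschitz, $\chi(0)=0$, and

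$$E(\log\chi'(V))\ge E(\log g(V))-1 .$$

**PROOF OF LEMMA 1:** The function $\chi$ is a supremum of convex functions that vanish at $0$ and have slopes in $[0,g(M)]$. Also $\chi(u)\ge ug(0)$. This gives the first assertions, and $g(0)\le\chi'\le g(M)$ almost everywhere.

For $s>0$, convexity gives

$$I(s):=\int_0^M\Big(1-\frac{\chi'(u)}s\Big)_+du=\max_{0\le u\le M}\Big(u-\frac{\chi(u)}s\Big).$$

If $g(v)>s$, then $\chi(u)\ge(u-v)s$ for all $u$, and so $v\ge I(s)$. Therefore, with $U$ uniform on $[0,1]$ and independent of $V$,

$$P(g(V)>s)\le1-\frac{I(s)}M=E\Big(\min\Big(1,\frac{\chi'(V)}s\Big)\Big)=P\Big(\frac{\chi'(V)}U>s\Big).$$

Thus $g(V)$ is stochastically smaller than $\chi'(V)/U$. Take logarithms and use $E(\log(1/U))=1$. ∎

**LEMMA 2:** Let $M\ge1$, let $\varepsilon_1,\ldots,\varepsilon_m\in(0,1]$, and put $d_i=\log(M/\varepsilon_i)$. Assume that $2\sum_{i=1}^m d_i\le\log\beta$. Then, for every $h\in\mathcal H$, $x\ge0$ and $B\subseteq\{1,\ldots,m\}$, there are $c_1,\ldots,c_m\ge0$ with $\sum c_i\le M$ and $c_i=0$ for $i\in B$, such that

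$$G_x(\varepsilon_1+c_1,\ldots,\varepsilon_m+c_m)\ge m\log(\beta M)-\sum_{i\in B}d_i .$$

**PROOF OF LEMMA 2:** For $0\le u\le M$, let $x_0(u)=x$, and let $x_k(u)$ be the maximum of

$$\tau_{\varepsilon_k+c_k}\circ\cdots\circ\tau_{\varepsilon_1+c_1}(x)$$

over all $c_1,\ldots,c_k\ge0$ that vanish on $B$ and have sum at most $u$. The displayed function of $(c_1,\ldots,c_k)$ is nondecreasing in each variable. It is continuous from above because $h$ is right-continuous. Hence it is upper semicontinuous, and the maximum is attained.

Each $x_k$ is nondecreasing. Moreover,

$$x_k(u)\ge\tau_{\varepsilon_k}(x_{k-1}(u))\qquad\text{for all }k,\tag{5}$$

$$x_k(u)\ge\tau_{\varepsilon_k+u-v}(x_{k-1}(v))\qquad\text{for }k\notin B,\ v\le u.\tag{6}$$

Put $a_k=x_k(0)$ and $b_k=x_k(M)$. We must bound $\Phi(b_m)-\Phi(x)$ from below.

*Case 1: $b_{k-1}\ge\tau_{\varepsilon_k/2}(a_{k-1})$ for some $1\le k\le m$.* By (5), $b_m$ is at least the point reached from $x$ by the $m+1$ steps

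$$\varepsilon_1,\ \ldots,\ \varepsilon_{k-1},\ \varepsilon_k/2,\ \varepsilon_k,\ \ldots,\ \varepsilon_m.$$

Apply (4) to each of them. Since $1>\log2$,

$$\Phi(b_m)-\Phi(x)\ge(m+1)\log(\beta M)-d_k-\sum_{i=1}^m d_i\ge m\log(\beta M).$$

*Case 2: $b_{k-1}<\tau_{\varepsilon_k/2}(a_{k-1})$ for all $1\le k\le m$.* Let $V$ be uniform on $[0,M]$, and put

$$z_k=E\big(\ell(x_k(V))-\ell(x_{k-1}(V))\big),\qquad \Delta_k=H(b_k)-H(b_{k-1}).$$

Fix $k$, and let $g(v)=1/h(x_{k-1}(v))$, so that $E(\log(h(x_k(V))g(V)))=-z_k$. Because $x_{k-1}(v)\ge a_{k-1}$, the assumption of this case gives

$$\tau_{\varepsilon_k+c}(x_{k-1}(v))\ge b_{k-1}+(\varepsilon_k/2+c)\,g(v),\qquad c\ge0.\tag{7}$$

Suppose that $k\notin B$. By (6) and (7), $x_k(u)\ge b_{k-1}+\chi(u)$, with $\chi$ as in Lemma 1. Hence

$$\Delta_k\ge\int_0^Mh(b_{k-1}+\chi(u))\,\chi'(u)\,du\ge M\,E\big(h(x_k(V))\,\chi'(V)\big)\ge Me^{-z_k-1},$$

where the last step uses Jensen's inequality and Lemma 1. By (3),

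$$z_k+\beta\Delta_k\ge\log(\beta M).$$

Suppose that $k\in B$. By (5) and (7), for every $u$,

$$\Delta_k\ge H(x_k(u))-H(b_{k-1})\ge(\varepsilon_k/2)\,g(u)\,h(x_k(u)).$$

Averaging logarithms over $u$ gives $\Delta_k\ge(\varepsilon_k/2)e^{-z_k}$. By (3),

$$z_k+\beta\Delta_k\ge\log(\beta\varepsilon_k)=\log(\beta M)-d_k.$$

Finally, the sum of the left sides telescopes:

$$\sum_{k=1}^m(z_k+\beta\Delta_k)=E(\ell(x_m(V)))+\beta H(b_m)-\Phi(x)\le\Phi(b_m)-\Phi(x).$$

This proves the lemma. ∎

**LEMMA 3:** Put

$$t=\log\log\beta,\qquad M=t-6\log t,\qquad m=\lfloor t^{-2}\log\beta\rfloor,\qquad \Gamma=m\log(\beta M).$$

There are universal constants $C_1$ and $\beta_0$ such that, for all $\beta\ge\beta_0$, $h\in\mathcal H$ and $x\ge0$,

$$E\big(\min(\Gamma,\,G_x(E_1,\ldots,E_m))\big)\ge\Gamma-C_1m\,\frac{\log t}t .$$

**PROOF OF LEMMA 3:** Write $G=G_x(E_1,\ldots,E_m)$ and $\delta=1/t$. Define

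$$\varepsilon_i=\min(E_i,\delta),\qquad d_i=\log(M/\varepsilon_i),\qquad S=\sum_{i=1}^md_i,$$

$$B_0=\{i\le m:E_i<2\delta\},\qquad S_0=\sum_{i\in B_0}d_i .$$

We have $0\le d_i\le2\log t+\log_+(\delta/E_i)$. The exponential density is at most $1$, so the first two moments of $\log_+(\delta/E_i)$ are at most $\delta$ and $2\delta$. Consequently,

$$E(S_0)=O(m\log t/t),\qquad E(S^2)=O(m^2\log^2t).\tag{8}$$

By (4), we always have $\Gamma-G\le S$.

Condition on the values $\min(E_i,2\delta)$, $1\le i\le m$. This fixes $B_0$, $S$, $S_0$ and all $\varepsilon_i$. The variables $E_i-2\delta$, $i\notin B_0$, are then independent and standard exponential.

Suppose that $2S\le\log\beta$, and let $n=\lfloor m/t^3\rfloor$. For $j=1,\ldots,n$ in turn, apply Lemma 2 with $B=B_0\cup\cdots\cup B_{j-1}$. Call the resulting vector $c^{(j)}$, and put

$$B_j=\{i:c_i^{(j)}>\delta\}.$$

The sets $B_0,\ldots,B_n$ are disjoint, and $|B_j|\le M/\delta\le t^2$ for $j\ge1$. Thus the events

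$$\mathcal E_j=\{E_i\ge2\delta+c_i^{(j)}\text{ for all }i\in B_j\},\qquad 1\le j\le n,$$

are conditionally independent, and each has conditional probability at least $e^{-M}$. Since $ne^{-M}\sim t$, the conditional probability that none occurs is at most $\exp(-ne^{-M})\le1/t$ for large $\beta$.

On $\mathcal E_j$ we have $E_i\ge\varepsilon_i+c_i^{(j)}$ for every $i$. For $i\in B_j$ this follows from the definition of $\mathcal E_j$. For $i\in B_0$ it holds because $c_i^{(j)}=0$. For the other indices it holds because $E_i\ge2\delta$ and $c_i^{(j)}\le\delta$. As $d_i\le2\log t$ outside $B_0$, Lemma 2 and monotonicity show that, on $\mathcal E_j$,

$$\Gamma-G\le S_0+2nt^2\log t\le S_0+2m\log t/t .$$

In all remaining cases we use $\Gamma-G\le S$. Note that $S\le 2S^2/\log\beta$ when $2S>\log\beta$. Removing the conditioning, we get

$$E((\Gamma-G)_+)\le E(S_0)+\frac{2m\log t}t+\frac{E(S)}t+\frac{2E(S^2)}{\log\beta}.$$

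By (8) and $m\le t^{-2}\log\beta$, each term is $O(m\log t/t)$. ∎

**PROOF OF THEOREM 2:** Take $\beta=\Lambda/\log\Lambda$, with $t,M,m,\Gamma$ as in Lemma 3, and put

$$\theta=\log(\beta M)-C_1\frac{\log t}t=\psi(\Lambda)+1+O\Big(\frac{\log\log\log\Lambda}{\log\log\Lambda}\Big).$$

Let $J=\lceil N/m\rceil$ and

$$Z_j=\min\big(\Gamma,\ \Phi(Y_{jm})-\Phi(Y_{(j-1)m})\big)\ge0.$$

The event $\{J\ge j\}=\{N>(j-1)m\}$ is determined by the pairs $(E_i,U_i)$ with $i\le(j-1)m$. Given these pairs, $Z_j$ has mean at least $m\theta$ by Lemma 3. Therefore

$$E\Big(\sum_{j=1}^JZ_j\Big)\ge m\theta\,E(J)\ge\theta\,E(N).$$

On the other hand, $\sum_{j\le J}Z_j\le\Phi(Y_{(J-1)m})+\Gamma\le\Phi(X)+\Gamma$. Since $\Gamma=O(\log^2\Lambda)$, Theorem 1 gives

$$\theta\,E(N)\le\eta+\beta+\Gamma\le\Lambda\Big(1+\frac1{\log\Lambda}+O\Big(\frac{\log^2\Lambda}{\Lambda}\Big)\Big).$$

Dividing $\theta$ by the factor in parentheses gives $\theta-1+O(\log\log\Lambda/\log\Lambda)$, and the theorem follows. ∎

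## 3. LOWER BOUNDS FOR ARBITRARY GENERATORS

### 3.1. Intervals without Queries

Define the *excess* of a bounded interval $J=[a,b)$ by

$$W(J)=\int_a^b(h(a-)-h(y))\,dy,$$

where $h(a-)$ is the left limit and $h(0-)=h(0)$.

**LEMMA 4:** Let $X$ be the output of a generator run on $h\in\mathcal H$.

(i) If $J_1,\ldots,J_q$ are fixed disjoint intervals of the above form contained in $[0,x)$, and $S\subseteq[x,\infty)$ is a Borel set, then

$$P(X\in S,\text{ no query lies in }J_1\cup\cdots\cup J_q)\le P(X\in S)\exp\Big(-\sum_{r=1}^qW(J_r)\Big).$$

(ii) Almost surely, some query lies in $[X,\infty)$.

**PROOF:** For (i), replace $h$ on each $J_r=[a_r,b_r)$ by the constant $h(a_r-)$. The new function $\tilde h$ belongs to $\mathcal H$, and $\tilde h(0)=h(0)$. Run the generator on $h$ and on $\tilde h$ with the same random numbers. On the event in (i), the two runs coincide. The probability of that event is therefore at most the mass of $S$ under $\tilde h$. On $S$, the density belonging to $\tilde h$ is $f\exp(-\sum_rW(J_r))$.

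Suppose that (ii) fails. Since there are finitely many queries, there are rationals $0<u<v$ such that, with probability $\pi>0$, all queries are below $u$ and $X\in[u,v]$. Multiply $h$ by $\epsilon\in(0,1)$ on $[u,\infty)$. The same coupling shows that the new distribution gives mass at least $\pi$ to $[u,v]$. But this mass is at most $\epsilon h(0)(v-u)$, a contradiction for small $\epsilon$. ∎

### 3.2. A Matching Logarithmic Moment Bound

**THEOREM 3:** For every sufficiently large $\Lambda$ there is an $h\in\mathcal H$ with $\lambda\le\Lambda$ on which every generator satisfies

$$E(Q)\ge\frac{\Lambda}{\psi(\Lambda)+o(1)}.$$

The term $o(1)$ tends to zero as $\Lambda\to\infty$ and does not depend on the generator.

**PROOF:** We construct a staircase divided into blocks, and show that a generator must make nearly one query per block to the left of its output.

Fix an integer $n\ge1$. Until the last paragraph, asymptotic statements refer to $\Lambda\to\infty$ with $n$ fixed. Put

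$$\rho=e^{1/n},\qquad D=n^2,\qquad a=\frac{\rho^2\log\log\Lambda}{en},\qquad \alpha=\frac aR,$$

where $R\ge2e^n$ is chosen below. Note that $\rho^D=e^n$.

*The hazard rate.* Let $s_{k,j}=R^k\rho^j$ for $k\ge0$ and $0\le j\le D$, and let $s_{-1,D}=0$. Block $k$ is the union of the cells

$$I_{k,0}=[s_{k-1,D},s_{k,0}),\qquad I_{k,j}=[s_{k,j-1},s_{k,j}),\quad1\le j\le D.$$

Set $h=\alpha/s_{k,j}$ on $I_{k,j}$. The integral of $h$ over any block $k\ge1$ is

$$\kappa=\alpha\big(1-e^n/R+D(1-1/\rho)\big),$$

and over block $0$ it is $\kappa_0=\kappa+\alpha e^n/R$. Thus $h\in\mathcal H$. Since $n-\frac12\le D(1-1/\rho)\le n$,

$$\alpha n\le\kappa\le\kappa_0\le\alpha(n+1).$$

The ratio $(\log R)/\kappa$ is continuous in $R$ and tends to infinity with $R$. For large $\Lambda$, it is below $\Lambda$ at $R=2e^n$. We may therefore choose $R$ so that $(\log R)/\kappa=\Lambda$. Then

$$an\Lambda\le R\log R\le a(n+1)\Lambda .$$

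It follows that $\log R\sim\log\Lambda$, that $\alpha\to0$ and $\kappa_0\to0$, and that

$$\log R\le\log\Lambda-\log\log R+\log(a(n+1))\le\psi(\Lambda)+\frac3n+o(1).\tag{9}$$

We take $\Lambda$ so large that $\alpha e^n\le1$ and $\alpha+2\kappa_0\le1$.

Let $K$ be the index of the block containing $X$. Then $E(K)=e^{-\kappa_0}/(1-e^{-\kappa})$, so that

$$\frac1\kappa-2\le E(K)\le\frac1\kappa=\frac{\Lambda}{\log R}.\tag{10}$$

Since $h(0)X\le\alpha e^nR^K\le R^K$, we have $\lambda\le E(K)\log R\le\Lambda$.

*Counting the queries.* Call a block empty if it contains no query. For $k\ge1$, define two events.

- $\mathcal A_k$: we have $K\ge k+2$, and there is no query in block $k$ or in $I_{k+1,0}$.
- $\mathcal B_k$: there are $q\ge1$ and $j_1,\ldots,j_{q-1}\in\{1,\ldots,D\}$ with the following properties, where $j_0=0$. We have $K>k+q$, and block $k+q$ is empty. For $0\le r<q$, block $k+r$ contains exactly one query, which lies in $I_{k+r,j_r}$.

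We claim that

$$Q\ge K-2-\sum_{k\ge1}\big(\mathbf 1_{\mathcal A_k}+\mathbf 1_{\mathcal B_k}\big).\tag{11}$$

Suppose that $z$ of the blocks $1,\ldots,K-1$ are empty. The claim is clear if $z=0$. Otherwise there are $z-1$ pairs $k<k'$ of successive empty blocks among them. Call such a pair *tight* if every block strictly between $k$ and $k'$ contains exactly one query, and let $T$ be the number of tight pairs. Every other pair encloses a block with at least two queries. Hence

$$Q\ge(K-1-z)+(z-1-T)=K-2-T.$$

Consider a tight pair $k<k'$. If $I_{k+1,0}$ contains no query, then $\mathcal A_k$ occurs. Otherwise, let $i$ be the largest index with $k<i<k'$ for which $I_{i,0}$ contains a query. Then $\mathcal B_i$ occurs, with $q=k'-i$. Different tight pairs give different events, which proves (11).

*The probability of $\mathcal A_k$.* On $\mathcal A_k$, the interval $[s_{k-1,D},s_{k+1,0})$ lies to the left of $X$ and contains no query. Its excess is at least

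$$\alpha(R^2e^{-n}-1)-2\kappa_0\ge aRe^{-n}-1.$$

By Lemma 4,

$$P(\mathcal A_k)\le P(K\ge k)\exp(1-aRe^{-n}).\tag{12}$$

*The probability of $\mathcal B_k$.* Fix $q$ and $j_1,\ldots,j_{q-1}$, and set $j_q=D+1$. On the corresponding part of $\mathcal B_k$, the disjoint intervals

$$J_r=[\,s_{k+r-1,\,j_{r-1}},\ s_{k+r,\,j_r-1}\,),\qquad1\le r\le q,$$

lie to the left of $X$ and contain no query. Each meets at most two blocks, so

$$W(J_r)\ge\alpha\big(R\rho^{\,j_r-1-j_{r-1}}-1\big)-2\kappa_0\ge\frac a\rho\,\rho^{\,j_r-j_{r-1}}-1 .$$

The exponents $j_r-j_{r-1}$ sum to $D+1$. The inequality between arithmetic and geometric means gives

$$\sum_{r=1}^qW(J_r)\ge\frac a\rho\,qe^{n/q}-q.$$

Put $b=a/\rho-2-\log D$, which is positive for large $\Lambda$. Since $qe^{n/q}\ge\max(en,q)$, the total excess is at least $ben+q(1+\log D)$. There are $D^{q-1}$ choices of $j_1,\ldots,j_{q-1}$. By Lemma 4,

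$$P(\mathcal B_k)\le P(K\ge k)\sum_{q\ge1}e^{-ben-q}\le P(K\ge k)\,e^{-ben}.\tag{13}$$

Here $ben=\rho\log\log\Lambda-O(1)$. As $\rho>1$, we have $e^{-ben}=o(1/\log\Lambda)$.

*Conclusion.* The exponential factor in (12) is also $o(1/\log\Lambda)$. Taking expectations in (11), and using (9), (10), (12) and (13), we obtain

$$E(Q)\ge\Big(1-o\Big(\frac1{\log\Lambda}\Big)\Big)\frac{\Lambda}{\log R}\ge\frac{\Lambda}{\psi(\Lambda)+3/n+o(1)} .$$

None of the estimates depends on the generator. Thus, for each $n$, the bound $E(Q)\ge\Lambda/(\psi(\Lambda)+4/n)$ holds once $\Lambda$ exceeds a threshold depending only on $n$. Letting $n$ grow sufficiently slowly with $\Lambda$ completes the proof. ∎

Since dynamic thinning is a generator, Theorems 2 and 3 together prove the main result stated in Section 1.3.

## 4. THE EXPECTED TIME FOR AN INDIVIDUAL DISTRIBUTION

We now fix $h\in\mathcal H$ and make no moment assumption.

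### 4.1. The Chain of Rejected Points

Put

$$w(a,b)=\int_a^b(h(a)-h(y))\,dy .$$

Let $E_1',E_2',\ldots$ be independent standard exponential variables, and define

$$T_0=0,\qquad T_j=\inf\{b\ge T_{j-1}:w(T_{j-1},b)\ge E_j'\}.$$

We take $\inf\emptyset=\infty$, and the sequence stays at $\infty$ once it gets there. As long as $T_{j-1}$ is finite,

$$T_j-T_{j-1}\ge E_j'/h(T_{j-1}).\tag{14}$$

In particular, $T_j\to\infty$ almost surely.

**LEMMA 5:** If $X$ has hazard rate $h$ and is independent of $(T_j)$, then $N'=\#\{j\ge0:T_j<X\}$ has the same distribution as $N$.

**PROOF:** Let $0=y_0<y_1<\cdots<y_n$. On $\{N=n\}$, the density of $(Y_1,\ldots,Y_n)$ is

$$h(y_n)\prod_{i=1}^{n-1}\big(h(y_{i-1})-h(y_i)\big)\prod_{i=1}^ne^{-h(y_{i-1})(y_i-y_{i-1})}.$$

Since $h(y_{i-1})(y_i-y_{i-1})=w(y_{i-1},y_i)+H(y_i)-H(y_{i-1})$, this equals

$$f(y_n)\,e^{-w(y_{n-1},y_n)}\prod_{i=1}^{n-1}\big(h(y_{i-1})-h(y_i)\big)e^{-w(y_{i-1},y_i)}.$$

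The last expression is the density of $(T_1,\ldots,T_{n-1},X)$ on $\{N'=n\}$. ∎

### 4.2. A Factor-of-Two Inequality

**THEOREM 4:** For every generator and every $h\in\mathcal H$,

$$E(N)\le2E(Q)-1 .$$

**PROOF:** Let $X$ be the output of the generator. For fixed $0\le a<b\le\infty$, we have

$$P\big(X>a,\text{ some query lies in }[a,\min(b,X))\big)\ge E\Big(\big(1-e^{-w(a,\min(b,X))}\big)\mathbf 1_{X>a}\Big).\tag{15}$$

To see this, apply Lemma 4(i) for $x=a+i/n$, $i\ge1$, with $S=[x,x+1/n)$ and the interval $[a,\min(b,x))$. The excess of that interval is at least $w(a,\min(b,x))$. Sum over $i$, and let $n\to\infty$, using the continuity of $w(a,\cdot)$ and bounded convergence.

Take $(T_j)$ independent of the whole run of the generator. The intervals $[T_{j-1},\min(T_j,X))$ with $T_{j-1}<X$ are disjoint. By Lemma 4(ii), there is a query outside all of them. Conditioning on $(T_j)$ and using (15), we get

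$$E(Q)-1\ge\sum_{j\ge1}E\Big(\big(1-e^{-w(T_{j-1},\min(T_j,X))}\big)\mathbf 1_{T_{j-1}<X}\Big).$$

In the $j$th term, condition on $X$ and $T_{j-1}$, with $T_{j-1}<X$, and put $\omega=w(T_{j-1},X)$. Then $w(T_{j-1},\min(T_j,X))=\min(E_j',\omega)$, so the conditional expectation is

$$\int_0^\omega e^{-2s}\,ds\ge\frac{1-e^{-\omega}}2=\frac12P(T_j<X\mid X,T_{j-1}).$$

By Lemma 5, $E(Q)-1\ge\frac12\sum_{j\ge1}P(T_j<X)=\frac12(E(N)-1)$. ∎

**REMARK:** We do not know whether the factor $2$ is the smallest possible.

### 4.3. A Series Criterion

**THEOREM 5:** For $h\in\mathcal H$, define

$$t_0=0,\qquad t_{k+1}=t_k+\frac1{h(t_k)},\qquad \sigma=\sum_{k\ge0}(1-F(t_k)).$$

Then

$$(1-e^{-1})\,\sigma\le E(N)\le2\sigma .$$

Consequently, the following are equivalent: $\sigma<\infty$; $E(N)<\infty$; some generator has $E(Q)<\infty$ on $h$.

**PROOF:** Note that $t_k\ge k/h(0)\to\infty$. Let $k(x)=\min\{k:t_k\ge x\}$, so that $E(k(X))=\sigma$. If $x\le t_k$, then

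$$\tau_c(x)\le t_k+c/h(t_k)\le t_{k+\lceil c\rceil}.$$

Hence $k(Y_N)\le\sum_{i=1}^N\lceil E_i\rceil$. Since $E(\lceil E_1\rceil)=1/(1-e^{-1})$, Wald's identity for nonnegative summands gives the lower bound.

For the upper bound, consider the first $T_j$ that falls in $[t_k,t_{k+1})$, if there is one. By (14), the subsequent increments are at least as large as independent exponential variables with mean $1/h(t_k)=t_{k+1}-t_k$. The number of further points in the interval is thus dominated by a Poisson variable with mean $1$. So the interval contains at most two of the points $T_j$ on average. They contribute to $N'$ only if $X>t_k$. Lemma 5 and independence give $E(N)\le2\sum_kP(X>t_k)=2\sigma$.

The equivalence now follows from Theorem 4. ∎

**EXAMPLE:** *The exponential distribution.* Here $\sigma=1/(1-e^{-1})$ and $E(N)=1$, so the constant in the lower bound cannot be improved.

**EXAMPLE:** *A distribution that is slow for every generator.* Let $1-F(x)=1/\log(e+x)$, so that $h(x)=1/((e+x)\log(e+x))$. The numbers $y_k=\log(e+t_k)$ satisfy $y_0=1$ and $y_{k+1}=y_k+\log(1+y_k)$. Therefore

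$$\sigma=\sum_{k\ge0}\frac{y_{k+1}-y_k}{y_k\log(1+y_k)}\ge\int_1^\infty\frac{dy}{y\log(1+y)}=\infty .$$

Every generator has $E(Q)=\infty$ on this distribution.

**EXAMPLE:** *Arbitrarily heavy tails at bounded cost.* Let $0=u_0<u_1<\cdots$ have nondecreasing gaps, and set $h=1/(u_{k+1}-u_k)$ on $[u_k,u_{k+1})$. Then $t_k=u_k$ and $1-F(t_k)=e^{-k}$. Hence $E(N)\le2e/(e-1)$, however fast the $u_k$ grow. No moment condition, including the one in (2), is necessary for a finite expected time.
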